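\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}[section]
\newenvironment{pf}{\par\noindent\textit{Proof:}\ }%
{\hspace*{\fill}$\blacksquare$\par\medskip}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ima}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spanR}{\operatorname{span}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\Vg}{\mathcal{V}^\star_g}
\newcommand{\Vj}{\mathcal{V}^\star_j}
\newcommand{\Rj}{\mathcal{R}^\star_j}

\begin{document}

\title{\LARGE A short proof of the structural condition\\
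for globally monotonic tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-1cm}

\begin{abstract}
A theorem of Ntogramatzidis, Tr\'egou\"et, Schmid and Ferrante characterises the
right invertible linear time invariant systems that can be made, by state
feedback, to track a step monotonically from every initial condition. This paper
gives a short proof, valid for every convergence rate $\rho<0$ in continuous time
and $\rho\in(0,1)$ in discrete time. The proof works modulo the largest
stabilisability output-nulling subspace. It needs no genericity argument and no
assumption on the multiplicities of the invariant zeros. Beyond the elementary
notions of geometric control, it quotes only the pole placement theorem. The same
argument settles the case in which the modes of the tracking error are
prescribed, and shows that the structural condition is not sufficient at the
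discrete-time endpoint $\rho=0$.
\end{abstract}

\section{Introduction}

A step response that approaches its target monotonically has neither overshoot
nor undershoot. For linear time invariant (LTI) systems with several inputs and
outputs, Schmid and Ntogramatzidis \cite{SN} showed how to shape the response by
assigning the closed-loop eigenvectors, in the sense of Moore \cite{Moore}, so
that few modes reach each output. A feedback that makes every output monotonic
from every initial condition is said to achieve \emph{global monotonicity}.

Ntogramatzidis, Tr\'egou\"et, Schmid and Ferrante \cite{NTSF} determined when
such a feedback exists; see also the earlier preprint \cite{NTS} and the journal
note \cite{TAC}. Their main result, \cite[Theorems 5 and 7]{NTSF}, concerns a
right invertible system with $n$ states and $p$ outputs, and gives the necessary
and sufficient condition
\begin{equation}
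\label{cond}
\dim\Big(\Vg+\sum_{j\in S}\Rj\Big)\ \ge\ n-p+\card(S)
\qquad\text{for all } S\subseteq\{1,\ldots,p\}.
\end{equation}
Here $\Vg$ is the largest stabilisability output-nulling subspace, and $\Rj$ is
the largest output-nulling reachability subspace of the system without its $j$-th
output.

The argument of \cite{NTSF} has several layers. A modal expansion shows that each
error component contains one mode. A parameterised eigenvector basis of $\Vg$ is
imported from \cite{SICON}, under the assumption that the minimum-phase zeros are
simple. The visible eigenvectors are sought in sets that are not subspaces, and a
genericity argument replaces these sets by subspaces. Finally, Rado's theorem
\cite{Rado42} and an extension of it \cite{MP} are applied to the cases
$\dim\Vg=n-p$ and $\dim\Vg>n-p$, respectively.

Two later contributions are used here. Garone and Ntogramatzidis \cite{GN} showed
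that a stable system is globally monotonic exactly when the non-zero rows of its
output matrix are left eigenvectors of its state matrix (with non-negative
eigenvalues, in discrete time). Garone, Ntogramatzidis and Padula \cite{GNP}
studied the more general problem of allocating several modes to each output, and
pointed out that only the spans of the sets in Rado's theorem matter
\cite[Corollary 4]{GNP}. Their framework also rests on eigenvector bases of
$\Vg$. It is developed for closed loops without Jordan chains, in which no mode
is shared by two outputs.

The objective of this paper is to prove the criterion (\ref{cond}) without
examining the eigenstructure inside $\Vg$. Eigenvector equations are required to
hold only modulo $\Vg$, and the only property of $\Vg$ that is used is its
maximality. The main step is Lemma~\ref{lem:chain}, which obtains the required
vector of $\Rj$ by reading one finite recursion in both directions. This removes
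the parameterised bases, the complex eigenvectors, the genericity argument and
the distinction between the two cases. It also removes the assumption on the
zeros. The combinatorial step is classical, and is proved in full.

Theorem~\ref{th:main} establishes the criterion for all right invertible systems
and all rates $\rho<0$ in continuous time or $\rho\in(0,1)$ in discrete time. The
formulation in \cite{NTSF} also admits $\rho=0$ in discrete time, but there the
criterion is false (Remark~\ref{rem:zero}). The conditions of
\cite[Theorems 1 and 3]{NTSF} for prescribed modes are recovered along the way.
The parameterisation of all solutions, a separate topic of \cite{NTSF}, is not
considered.

\medskip
\noindent{\bf Notation.} All vector spaces are real. We write $\ima M$ and
$\ker M$ for the image and kernel of a matrix $M$, and $\langle M,\gW\rangle$ for
the smallest $M$-invariant subspace containing $\gW$. The canonical basis of
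$\real^p$ is $e_1,\ldots,e_p$, and $\card(S)$ is the number of elements of $S$.
An empty sum of subspaces is $\{0\}$, and $0^0=1$.

\section{Problem Formulation}

Let $\gD$ be the derivative in continuous time and the forward shift in discrete
time. The system is
\[
\Sigma:\qquad \gD x=A\,x+B\,u,\qquad y=C\,x+D\,u,
\]
with $x\in\gX=\real^n$, $u\in\gU=\real^m$ and $y\in\real^p$. A linear map is
called \emph{stable} if its eigenvalues lie in the open left half-plane
(continuous time) or in the open unit disc (discrete time). For
$F\in\real^{m\times n}$ we set $A_F=A+BF$ and $C_F=C+DF$. The system is
\emph{right invertible} if
\[
P_\Sigma(s)=\begin{bmatrix}A-sI&B\\ C&D\end{bmatrix}
\]
has full row rank over the field $\real(s)$. In that case its \emph{invariant
zeros} are the complex numbers at which $P_\Sigma$ loses row rank.

The following notions are standard \cite[Chapters 4 and 7]{TSH}. A subspace $\gV$
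is \emph{output-nulling} if $A_F\gV\subseteq\gV\subseteq\ker C_F$ for some $F$,
called a \emph{friend} of $\gV$. Among the subspaces that have a friend for which
$A_F|\gV$ is stable there is a largest one, $\Vg$. We fix such a friend $F_g$ of
$\Vg$.

Let $\Sigma_j=(A,B,C_{(j)},D_{(j)})$ be obtained by deleting the $j$-th row of
$C$ and $D$. Let $\Vj$ be its largest output-nulling subspace, and let
\begin{equation}
\label{defR}
\Rj=\big\langle A_F,\ \Vj\cap B\ker D_{(j)}\big\rangle,
\end{equation}
where $F$ is a friend of $\Vj$ for $\Sigma_j$. This subspace does not depend on
the friend. If $p=1$, then $\Vj=\gX$ and $\ker D_{(j)}=\gU$.

\subsection{The tracking error}

Given a reference $r\in\real^p$, let $(x_{\rm ss},u_{\rm ss})$ be an equilibrium
of $\Sigma$ with output $r$. Under the control $u=F(x-x_{\rm ss})+u_{\rm ss}$,
the variables $\xi=x-x_{\rm ss}$ and $\epsilon=y-r$ obey
\begin{equation}
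\label{err}
\gD\xi=A_F\,\xi,\qquad \epsilon=C_F\,\xi.
\end{equation}
In \cite{NTSF}, $\Sigma$ is assumed to be right invertible, stabilisable, and
without invariant zeros at $0$ (continuous time) or $1$ (discrete time). This
ensures that the equilibrium and a stabilising $F$ exist. The problems below
involve only (\ref{err}), and of these assumptions we shall use only right
invertibility.

\subsection{Monotonic responses and single modes}

\begin{problem}
\label{P1}
Let $\rho<0$ in continuous time, or $0<\rho<1$ in discrete time. Find $F$ such
that $A_F$ is stable and, for every $\xi(0)$ and every $k$, the component
$\epsilon_k$ is strictly monotonic or identically zero, and $|\epsilon_k(t)|$ is
bounded by a constant multiple of $e^{\rho t}$, respectively $\rho^t$.
\end{problem}

The alternative ``identically zero'' is implicit in \cite{NTSF}; it is forced by
the choice $\xi(0)=0$. Define $\Lambda_g=(-\infty,0)$ and
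$\Lambda_\rho=(-\infty,\rho]$ in continuous time, and $\Lambda_g=[0,1)$ and
$\Lambda_\rho=(0,\rho]$ in discrete time. The second problem is
\cite[Problem 3]{NTSF}.

\begin{problem}
\label{P2}
Let $\lambda_1,\ldots,\lambda_p\in\Lambda_g$. Find $F$ such that $A_F$ is stable
and, for every $\xi(0)$ and every $k$, we have
$\epsilon_k(t)=e^{\lambda_k t}\epsilon_k(0)$ in continuous time, or
$\epsilon_k(t)=\lambda_k^t\,\epsilon_k(0)$ in discrete time.
\end{problem}

With $L=\diag\{\lambda_1,\ldots,\lambda_p\}$, the requirement on the error says
that $\gD\epsilon=L\,\epsilon$ along every trajectory. It is therefore equivalent
to
\begin{equation}
\label{left}
C_F\,A_F=L\,C_F.
\end{equation}
The link between the two problems is known from \cite[Lemma 1]{NTSF} and, in the
form (\ref{left}), from \cite{GN}. We include a proof.

\begin{lemma}
\label{lem:mono}
A solution of Problem~\ref{P2} with $\lambda_1,\ldots,\lambda_p\in\Lambda_\rho$
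solves Problem~\ref{P1}. A solution of Problem~\ref{P1} solves Problem~\ref{P2}
for some $\lambda_1,\ldots,\lambda_p\in\Lambda_g$.
\end{lemma}

\begin{pf}
The first claim is immediate. For the second, let $c$ be the $k$-th row of $C_F$.
If $c\,\xi(0)=0$, then $\epsilon_k$ is monotonic, starts at zero and tends to
zero. It therefore vanishes identically, and $c\,A_F\,\xi(0)=0$. Thus
$\ker c\subseteq\ker(c\,A_F)$, so $c\,A_F=\lambda_k c$ for some real $\lambda_k$.
If $c\ne0$, monotonic convergence of $\epsilon_k$ to zero gives
$\lambda_k\in\Lambda_g$. If $c=0$, any $\lambda_k\in\Lambda_g$ will do.
\end{pf}

\section{The intuitive idea}

Under the feedback $F_g$, an initial state in $\Vg$ decays and produces no error.
It remains to complete $\Vg$ to the whole state space with at most one direction
per output, where the $j$-th direction excites a single mode in the $j$-th output
alone. Such a direction need not be a closed-loop eigenvector, because whatever
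it feeds into $\Vg$ is never seen. For $\lambda\in\Lambda_g$ we therefore define
the subspace
\begin{equation}
\label{defN}
\gN_j(\lambda)=\big\{v\in\gX\ \big|\ \exists\,w\in\gU:\
(A-\lambda I)v+Bw\in\Vg,\ \ Cv+Dw\in\spanR\{e_j\}\big\}.
\end{equation}
For a right invertible system, Problem~\ref{P2} will turn out to be solvable
exactly when there are $v_j\in\gN_j(\lambda_j)$ with
\begin{equation}
\label{span}
\Vg+\spanR\{v_1,\ldots,v_p\}=\gX.
\end{equation}
Condition (\ref{cond}) is then necessary because the $v_j$ can be taken in $\Rj$.
It is sufficient because they can be selected from eigenvector bases of the
$\Rj$. Each selected vector brings its own eigenvalue, so the $\lambda_j$ do not
have to be chosen separately.

\begin{example}
\label{ex}
In either time domain, let
\[
A=\begin{bmatrix}2&0\\0&3\end{bmatrix},\qquad
B=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad C=0,\qquad D=I_2 .
\]
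This system is reachable and right invertible, with invariant zeros $2$ and $3$.
We have $\Vg=\{0\}$ and $\gR^\star_1=\gR^\star_2=\real^2$, so (\ref{cond}) holds.
Both $\gN_1(\lambda)$ and $\gN_2(\lambda)$ are spanned by
$\big[\,\tfrac{1}{\lambda-2}\ \ \tfrac{1}{\lambda-3}\,\big]^\top$. Hence
(\ref{span}) can be achieved if and only if $\lambda_1\ne\lambda_2$.
\end{example}

\section{Mathematical background}

\subsection{Maximality of $\Vg$}

\begin{lemma}
\label{lem:max}
Let $\lambda\in\Lambda_g$. If $(A-\lambda I)v+Bw\in\Vg$ and $Cv+Dw=0$, then
$v\in\Vg$.
\end{lemma}

\begin{pf}
If $v\notin\Vg$, choose $F$ equal to $F_g$ on $\Vg$ and such that $Fv=w$. Then
$F$ is a friend of $\Vg\oplus\spanR\{v\}$. The eigenvalues of $A_F$ on this
subspace are $\lambda$ and those of $A_{F_g}|\Vg$. This contradicts the
maximality of $\Vg$.
\end{pf}

\subsection{Two properties of $\Rj$}

The first property holds even if $\lambda$ is an invariant zero, of any
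multiplicity. Its proof uses the classical link between reachability subspaces
and the coefficients of polynomial null vectors, for which see \cite{WE}.

\begin{lemma}
\label{lem:chain}
Let $\Sigma$ be right invertible. For every $\lambda\in\Lambda_g$ and every $j$
there exist $v\in\Rj$ and $w\in\gU$ such that
\begin{equation}
\label{unit}
(A-\lambda I)v+Bw\in\Vg,\qquad Cv+Dw=e_j.
\end{equation}
\end{lemma}

\begin{pf}
The matrix $P_\Sigma(\lambda+s)$ has full row rank over $\real(s)$. Clearing
denominators, we find polynomial vectors $x(s)$, $u(s)$ and a polynomial
$q(s)\ne0$ with
\[
P_\Sigma(\lambda+s)\begin{bmatrix}x(s)\\u(s)\end{bmatrix}
=\begin{bmatrix}0\\q(s)\,e_j\end{bmatrix}.
\]
Let $x_i$, $u_i$, $q_i$ be the coefficients of $s^i$, and let $x_{-1}=0$. Then
\begin{equation}
\label{chain}
(A-\lambda I)x_i+Bu_i=x_{i-1},\qquad Cx_i+Du_i=q_i\,e_j\qquad(i\ge0).
\end{equation}

We first read (\ref{chain}) upwards. Let $k$ be the least index with $q_k\neq0$,
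and rescale so that $q_k=1$. Starting from $x_{-1}=0$, Lemma~\ref{lem:max} gives
successively $x_0,\ldots,x_{k-1}\in\Vg$. Hence $(v,w)=(x_k,u_k)$ satisfies
(\ref{unit}).

We now read (\ref{chain}) downwards. The span of the $x_i$ is output-nulling for
$\Sigma_j$: to obtain a friend, extract a basis from the $x_i$ and send each of
its vectors to the corresponding $u_i$. So all the $x_i$ lie in $\Vj$. If $F$ is
a friend of $\Vj$, then (\ref{chain}) gives
\begin{align*}
B(u_i-Fx_i)&=x_{i-1}-(A_F-\lambda I)x_i\in\Vj,\\
D_{(j)}(u_i-Fx_i)&=-(C_{(j)}+D_{(j)}F)x_i=0 .
\end{align*}
By (\ref{defR}), the vector $x_{i-1}-(A_F-\lambda I)x_i$ lies in $\Rj$, which is
$A_F$-invariant. Thus $x_i\in\Rj$ implies $x_{i-1}\in\Rj$. Since $x_i=0$ for
large $i$, we conclude that $x_k\in\Rj$.
\end{pf}

The second property is a familiar consequence of the pole placement theorem
\cite[Chapter 3]{TSH}. That theorem states that, for any pair $(M,N)$, the
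restriction of $M+NK$ to $\langle M,\ima N\rangle$ can be given any real monic
characteristic polynomial of the appropriate degree by a choice of $K$.

\begin{lemma}
\label{lem:basis}
Let $\rho$ be as in Problem~\ref{P1}. Then $\Rj$ has a basis in which each vector
belongs to $\gN_j(\lambda)$ for some $\lambda\in\Lambda_\rho$.
\end{lemma}

\begin{pf}
Let $F$ be a friend of $\Vj$, and let $G$ be a matrix with image
$\{u\in\ker D_{(j)}\,|\,Bu\in\Vj\}$, so that $\Rj=\langle A_F,\ima BG\rangle$. As
$\Lambda_\rho$ is infinite, we can choose $K$ such that $A_{F+GK}|\Rj$ has
distinct eigenvalues in $\Lambda_\rho$. It then has a basis of eigenvectors. For
an eigenvector $v$ with eigenvalue $\lambda$, put $w=(F+GK)v$. Then
$(A-\lambda I)v+Bw=0$ and $C_{(j)}v+D_{(j)}w=(C_{(j)}+D_{(j)}F)v=0$, so
$v\in\gN_j(\lambda)$.
\end{pf}

\subsection{Selection of a spanning set}

The next lemma is a form of Rado's theorem \cite{Rado42,MP}. The proof is the
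deletion argument of Rado \cite{Rado67} and Welsh \cite{Welsh}.

\begin{lemma}
\label{lem:rado}
Let $E_1,\ldots,E_p$ be finite non-empty subsets of $\gX$, and write
$\gW(S)=\Vg+\sum_{j\in S}\spanR E_j$. If $\dim\gW(S)\ge n-p+\card(S)$ for all
$S\subseteq\{1,\ldots,p\}$, then (\ref{span}) holds for some
$v_1\in E_1,\ldots,v_p\in E_p$.
\end{lemma}

\begin{pf}
Delete elements from the sets $E_j$ for as long as the sets remain non-empty and
the inequalities remain true. If only singletons are left, the inequality for
$S=\{1,\ldots,p\}$ is (\ref{span}). Otherwise some $E_k$ still has two distinct
elements $a_1,a_2$. For $i=1,2$, deleting $a_i$ from $E_k$ would violate the
inequality for some $S_i$, which must contain $k$. In other words,
\[
\gW_i=\gW(S_i\setminus\{k\})+\spanR(E_k\setminus\{a_i\})
\quad\text{satisfies}\quad \dim\gW_i\le n-p+\card(S_i)-1 .
\]
However, $\gW_1+\gW_2\supseteq\gW(S_1\cup S_2)$ and
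$\gW_1\cap\gW_2\supseteq\gW\big((S_1\cap S_2)\setminus\{k\}\big)$. Therefore
\begin{align*}
\dim\gW_1+\dim\gW_2&=\dim(\gW_1+\gW_2)+\dim(\gW_1\cap\gW_2)\\
&\ge 2(n-p)+\card(S_1)+\card(S_2)-1,
\end{align*}
which exceeds the sum of the two upper bounds.
\end{pf}

\section{Solution to Problem~\ref{P2}}

We now justify the spanning criterion (\ref{span}), which takes the place of
\cite[Lemma 4]{NTSF}.

\begin{lemma}
\label{lem:span}
Let $\lambda_1,\ldots,\lambda_p\in\Lambda_g$.

\noindent{\bf (i)} If (\ref{span}) holds for some $v_j\in\gN_j(\lambda_j)$, then
Problem~\ref{P2} is solvable.

\noindent{\bf (ii)} If $\Sigma$ is right invertible and Problem~\ref{P2} is
solvable, then (\ref{span}) holds for some $v_j\in\gN_j(\lambda_j)\cap\Rj$.
\end{lemma}

\begin{pf}
{\bf (i)} Let $w_j$ correspond to $v_j$ in (\ref{defN}). Choose $J$ such that
$(v_j)_{j\in J}$ is a basis of a complement of $\Vg$, and define $F$ by
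\begin{equation}
\label{F}
F=F_g\ \text{ on }\Vg,\qquad Fv_j=w_j\quad(j\in J).
\end{equation}
For $j\in J$ we have $A_Fv_j\in\lambda_jv_j+\Vg$ and $C_Fv_j\in\spanR\{e_j\}$.
Thus $A_F$ is block triangular with stable diagonal blocks. Both sides of
(\ref{left}) vanish on $\Vg$, and both send $v_j$ to $\lambda_jC_Fv_j$ for
$j\in J$. Hence (\ref{left}) holds.

{\bf (ii)} Let $F$ be a solution, and let $(v_j,w_j)$ be given by
Lemma~\ref{lem:chain} with $\lambda=\lambda_j$, so that
$v_j\in\gN_j(\lambda_j)\cap\Rj$. By (\ref{left}), $\ker C_F$ is invariant under
the stable map $A_F$, so $\ker C_F\subseteq\Vg$. Again by (\ref{left}),
$\ima C_F$ is invariant under the diagonal matrix $L$, so it is spanned by
eigenvectors of $L$. Consequently $\gX$ is spanned by $\ker C_F$ and by the
vectors $x$ for which $\alpha=C_Fx$ is an eigenvector of $L$. It suffices to show
that each such $x$ lies in the left-hand side of (\ref{span}).

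Let $L\alpha=\lambda\alpha$. Then $\lambda\in\Lambda_g$, and
$\lambda\alpha_j=\lambda_j\alpha_j$ for all $j$. Moreover
$(A_F-\lambda I)x\in\ker C_F\subseteq\Vg$ by (\ref{left}). The vectors
$v=x-\sum_j\alpha_jv_j$ and $w=Fx-\sum_j\alpha_jw_j$ therefore satisfy
\begin{align*}
(A-\lambda I)v+Bw&=(A_F-\lambda I)x
-\sum_{j=1}^p\alpha_j\big[(A-\lambda_jI)v_j+Bw_j\big]\in\Vg,\\
Cv+Dw&=\alpha-\sum_{j=1}^p\alpha_je_j=0 .
\end{align*}
Lemma~\ref{lem:max} gives $v\in\Vg$, as required.
\end{pf}

The next theorem and the remark after it are not needed for Problem~\ref{P1}.

\begin{theorem}
\label{th:modes}
Let $\Sigma$ be right invertible and let
$\lambda_1,\ldots,\lambda_p\in\Lambda_g$. Problem~\ref{P2} has a solution if and
only if
\begin{equation}
\label{condL}
\dim\Big(\Vg+\sum_{j\in S}\gN_j(\lambda_j)\Big)\ge n-p+\card(S)
\qquad\text{for all } S\subseteq\{1,\ldots,p\}.
\end{equation}
\end{theorem}

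\begin{pf}
If there is a solution, Lemma~\ref{lem:span}(ii) gives (\ref{span}). Omitting the
$v_j$ with $j\notin S$ lowers the dimension by at most $p-\card(S)$, which proves
(\ref{condL}). For the converse, apply Lemma~\ref{lem:rado} to finite non-empty
spanning sets of the $\gN_j(\lambda_j)$, and then apply Lemma~\ref{lem:span}(i).
\end{pf}

\begin{remark}
In \cite[Theorems 1 and 3]{NTSF} the condition is written with subspaces
$\Rj(\lambda)$, defined when $\lambda$ is not an invariant zero by putting
$\{0\}$ in place of $\Vg$ in (\ref{defN}). For such $\lambda\in\Lambda_g$ we have
$\Vg+\gN_j(\lambda)=\Vg+\Rj(\lambda)$, so Theorem~\ref{th:modes} contains those
results. Indeed, $\Rj(\lambda)\subseteq\gN_j(\lambda)$. Conversely, let $(v,w)$
be as in (\ref{defN}). Since $P_\Sigma(\lambda)$ is surjective, some $(v',w')$
satisfies $(A-\lambda I)v'+Bw'=0$ and $Cv'+Dw'=Cv+Dw$. Then
$v'\in\Rj(\lambda)$, and $v-v'\in\Vg$ by Lemma~\ref{lem:max}.
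\end{remark}

\section{Solution to Problem~\ref{P1}}

\begin{theorem}
\label{th:main}
Let $\Sigma$ be right invertible, and let $\rho<0$ in continuous time or
$0<\rho<1$ in discrete time. Problem~\ref{P1} has a solution if and only if
(\ref{cond}) holds.
\end{theorem}

\begin{pf}
Suppose that there is a solution. By Lemmas~\ref{lem:mono} and
\ref{lem:span}(ii), equality (\ref{span}) holds for some $v_j\in\Rj$. Omitting
the $v_j$ with $j\notin S$ lowers the dimension by at most $p-\card(S)$, which
proves (\ref{cond}).

Suppose that (\ref{cond}) holds. Let $E_j$ consist of the zero vector and the
basis of $\Rj$ given by Lemma~\ref{lem:basis}. Lemma~\ref{lem:rado} provides
$v_j\in E_j$ satisfying (\ref{span}). Each $v_j$ lies in $\gN_j(\lambda_j)$ for
some $\lambda_j\in\Lambda_\rho$, where we take $\lambda_j=\rho$ if $v_j=0$. By
Lemma~\ref{lem:span}(i), Problem~\ref{P2} has a solution for these $\lambda_j$.
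By Lemma~\ref{lem:mono}, it solves Problem~\ref{P1}.
\end{pf}

With $h=\dim\Vg$, the inequality in (\ref{cond}) is automatic when
$\card(S)\le h-(n-p)$. Discarding these sets gives the statement of
\cite[Theorem 7]{NTSF}, and the case $h=n-p$ is \cite[Theorem 5]{NTSF}.

\begin{example}
Take the system of Example~\ref{ex} in continuous time, with $\rho=-1$. Placing
the eigenvalues $-1$ and $-2$ in Lemma~\ref{lem:basis}, we may take
$E_1=E_2=\{0,a,b\}$, where $a=-[\,\tfrac13\ \ \tfrac14\,]^\top$ and
$b=-[\,\tfrac14\ \ \tfrac15\,]^\top$. The selection $v_1=a$, $v_2=b$ has
$w_1=e_1$ and $w_2=e_2$, and (\ref{F}) gives
\[
F=\begin{bmatrix}-48&60\\60&-80\end{bmatrix},\qquad
A_F=\begin{bmatrix}14&-20\\12&-17\end{bmatrix},\qquad
C_FA_F=\diag\{-1,-2\}\,C_F .
\]
\end{example}

\begin{remark}
\label{rem:zero}
The discrete-time range of $\rho$ is $(0,1)$ in \cite{NTS} and $[0,1)$ in
\cite{NTSF}. The endpoint has to be excluded. For $\rho=0$ the bound on the error
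forces $\epsilon(t)=0$ for $t\ge1$, so any solution solves Problem~\ref{P2} with
$\lambda_1=\cdots=\lambda_p=0$. The system of Example~\ref{ex} satisfies
(\ref{cond}) and all the assumptions of \cite{NTSF}, but it violates
(\ref{condL}) when $\lambda_1=\lambda_2=0$. The exact condition for this
dead-beat behaviour is given by Theorem~\ref{th:modes}.
\end{remark}

\section*{Concluding remarks}

For right invertible systems, the structural condition for globally monotonic
tracking follows from the maximality of $\Vg$, one polynomial identity, pole
placement and a finite selection argument. Two further observations can be read
from the proof.
\begin{itemize}
\item Right invertibility enters the proof of Theorem~\ref{th:main} only through
Lemma~\ref{lem:chain}. Condition (\ref{cond}) is therefore sufficient for
Problem~\ref{P1}, posed for the error system (\ref{err}), whatever the quadruple
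$(A,B,C,D)$.
\item The proof of necessity uses neither the strictness of the monotonicity nor
the bound on the rate. It also allows closed loops with Jordan chains, or with a
mode shared by several outputs. Hence, for a right invertible system, if some
stabilising feedback makes the error monotonic from every initial condition, then
Problem~\ref{P1} is solvable at every rate admitted in Theorem~\ref{th:main}.
\end{itemize}

\end{document}
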